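# OPTIMAL CONTROL PROBLEMS WITH MEASURE CONTROLS AND FINAL OBSERVATION FOR SUBCRITICAL SUPERLINEAR PARABOLIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that optimal controls exist for semilinear parabolic problems whose solutions may blow up, when the controls are signed Radon measures in space and time and the cost is coercive in the final state only. Besides the usual compactness, semicontinuity and feasibility hypotheses, we assume growth which is subcritical for measure data, and a condition of Ambrosetti–Rabinowitz type on an autonomous principal part of the nonlinearities. Nonlinear boundary conditions and convection terms are allowed. The proof rests on an a priori estimate for sign-changing solutions of possibly infinite energy. Under the same conditions on the nonlinearities, the existence time is a weak-star sequentially continuous function of the control.

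## 1. Introduction

In [4] Amann and Quittner applied their theory of parabolic equations with measure data [2] to optimal control problems governed by

$$\left.\begin{aligned}\partial_t y+\mathcal Ay&=f(x,t,y,\nabla y)+u_Q&&\text{in }\Omega\times J,\\ y&=0&&\text{on }\Gamma_0\times J,\\ \partial_{\boldsymbol\nu}y&=g(x,t,y)+u_\Sigma&&\text{on }\Gamma_1\times J,\\ y(\cdot,0)&=y^0&&\text{in }\Omega.\end{aligned}\right\}\tag{1.1}$$

We keep their setting. Thus $J=[0,T]$, and $\Omega\subset\mathbb R^n$, $n\ge2$, is a smooth bounded domain whose boundary $\Gamma$ is the disjoint union of the closed, possibly empty, sets $\Gamma_0$ and $\Gamma_1$. The operator $\mathcal Ay=-\nabla\cdot(\boldsymbol a\nabla y)$ has a smooth, symmetric, uniformly positive definite coefficient matrix, and $\partial_{\boldsymbol\nu}$ is its conormal derivative. The control $u=(u_Q,u_\Sigma)$ is a bounded Radon measure taken from a set $\mathbb U_{\rm ad}$. Let $\mathbb U^G_{\rm ad}$ consist of the admissible controls whose state $y(u)$ is global, and let $y_T(u)$ be the final state. The problem is to

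$$\text{minimize }\ \mathbb J\big(y(u),y_T(u),u\big)\ \text{ over }u\in\mathbb U^G_{\rm ad}.\tag{1.2}$$

Unless $f$ and $g$ are dissipative, the main result of [4], Theorem 3.1 there, asks the cost to be coercive in a space-time norm which dominates the nonlinear terms. The bound for the states along a minimizing sequence is thus built into the hypotheses, and costs which observe only the final state are excluded. Our aim is to prove this bound for a large class of superlinear problems, with the same measures and the same growth exponents as in that theorem.

Measure controls for linear and monotone equations are studied in [9] and [11], for instance. Control problems for explosive equations go back to Lions [15], and those with final observation were solved in [3] for controls in $L_r(J,L_2)$, $r\ge2$. For measures, [4] treats final observation of an explosive equation in three special situations:

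- nonnegative controls which are nondecreasing in time (Example 4.8);
- controls acting at $t=0$ only (Example 5.3);
- time-independent controls for which the stationary problem has uniformly bounded solutions in a suitable Lebesgue space (Theorem 5.5, based on [17]).

The obstacle in the general case is pointed out in [4, Section 5]. A priori estimates for sign-changing solutions are derived from the energy (see [10], [16], [18] and the survey in [19]), and solutions driven by measures need not have finite energy. We know of no earlier estimate of this kind for general time-dependent signed measures.

Our results are most easily stated for the model problem

$$\partial_ty-\Delta y=|y|^{\lambda-1}y+u\ \text{ in }\Omega\times J,\qquad y=0\ \text{ on }\Gamma\times J,\qquad y(\cdot,0)=y^0,\tag{1.3}$$

where $y^0$ is a bounded measure and $1<\lambda<(n+2)/n$. This is the whole range of [4, Theorem 3.1]. We show that a global solution is bounded in $L_\lambda(\Omega\times J)$ in terms of the total variation of $u$ and of $\int_\Omega|y(T)|^q\,dx$, for any $q>n(\lambda-1)/2$. In particular, $q=1$ is always allowed. Consequently, given $\bar y\in L_2$, the cost

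$$\|y_T-\bar y\|_{L_2}^2+\|u\|_{\mathcal M(\Omega\times J)}$$

has a minimizer whenever $\mathbb U_{\rm ad}$ is weak-star closed and $\mathbb U_{\rm ad}^G\neq\emptyset$.

For measure-valued controls which are $r$-integrable in time, $1<r\le2$, and correspondingly regular $y^0$, we reach $\lambda<(rn+2)/(2+(n-2)r)$. This is the whole range of [4, Theorem 3.2]. For $r>2$ we obtain only the range belonging to $r=2$. Thus [3] and [4, Theorem 5.5], which allow larger exponents for their more special controls, are not contained in our results.

Section 2 contains the local theory. The a priori estimate for (1.1) is proved in Section 3 under the structure conditions (3.1)–(3.3). We split the state into a small singular part and a bounded part, at a time scale determined by the unknown size of the state. This is in the spirit of Bourgain's high-low decomposition [6]. The bounded part solves a superlinear problem with a large square integrable source. To it we apply the energy method of [10] and Levine's concavity argument [14], and then test the equation with differences $w(t)-w(s)$ along a chain of shrinking time intervals. The last step loses only an arbitrarily small power, which is why the whole range of exponents is reached.

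Section 4 contains the existence theorem. In Section 5 we give examples, and we show that the threshold for $q$ cannot be lowered and that the structure conditions cannot be omitted. In Section 6 we prove the continuity of the existence time. There we also show that, in the dissipative case of [4, Theorem 3.1], $f$ may depend on the gradient.

## 2. Preliminaries

The symbols $\vee$ and $\wedge$ denote maximum and minimum. The norm of $L_p=L_p(\Omega)$ is $\|\cdot\|_p$, and $(\cdot,\cdot)$ is the scalar product of $L_2$. We put $\tilde\Omega:=\Omega\cup\Gamma_1$ and let $m$ be the sum of Lebesgue measure on $\Omega$ and surface measure on $\Gamma_1$. Sobolev functions are evaluated on $\Gamma_1$ by their traces. We fix

$$1\le r\le2,\qquad d:=n-2+2/r,\qquad 0<\alpha<1/d.\tag{2.1}$$

Observe that $n-1\le d\le n$. For $0<t\le T$ let

$$X_t:=\mathcal M(\tilde\Omega\times[0,t])\quad\text{if }r=1,\qquad X_t:=L_r\big((0,t),\mathcal M(\tilde\Omega)\big)\quad\text{if }r>1.$$

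The second space is understood as the dual of $L_{r'}((0,t),C_0(\tilde\Omega))$, and its elements are regarded as measures on $\tilde\Omega\times[0,t]$. A control is an element of $X:=X_T$.

Let $f$ and $g$ be Carathéodory functions, of class $C^1$ in $(\xi,\eta)$ and $\xi$, respectively. With $\varrho:=1+|\xi|+|\eta|^{1/(1+\alpha)}$ we assume

$$\begin{gathered}f(\cdot,\cdot,0,0)\in L_r(J,L_1),\qquad g(\cdot,\cdot,0)\in L_r(J,L_1(\Gamma_1)),\\ |\partial_\xi f|\le C\varrho^{2\alpha},\qquad|\partial_\eta f|\le C\varrho^{\alpha},\qquad|\partial_\xi g|\le C(1+|\xi|)^\alpha.\end{gathered}\tag{2.2}$$

The growth conditions [4, (2.8), (2.9), (2.13)] hold if and only if (2.2) holds for some $\alpha<1/d$. We also assume

$$y^0\in\mathcal M(\Omega)\ \text{ if }r=1,\qquad y^0\in W^s_{p,\mathcal B}\ \text{ for some }p>1,\ s\in(2-2/r,2]\ \text{ if }r>1,\tag{2.3}$$

where $W^s_{p,\mathcal B}$ is the Sobolev–Slobodeckii space with boundary conditions from [4, Section 2].

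Let $e^{-tA}$ be the semigroup associated with $\mathcal A$ and the homogeneous boundary conditions. It is a strongly continuous contraction semigroup on $C_0(\tilde\Omega)$. Its kernel $G(x,x',t)$ is nonnegative, symmetric, smooth on $\bar\Omega^2\times(0,\infty)$, and vanishes for $x'\in\Gamma_0$. We use the classical bounds (see [12])

$$|\nabla_x^jG(x,x',t)|\le Ct^{-(n+j)/2}e^{-c|x-x'|^2/t},\qquad j=0,1,\tag{2.4}$$

valid on bounded time intervals. For $\mu\in X$ and every $t\in(0,T]$ we define an element of $L_1$ by

$$(S\mu)(t):=\int_{\tilde\Omega\times[0,t)}G(\cdot,x',t-s)\,d\mu(x',s).\tag{2.5}$$

Then $S\mu$ is the weak solution of the linear problem with interior and boundary source $\mu$ and zero initial value, cf. [1].

For $0\le\beta<1/d$ put $p_0:=1+2\beta$, $p_1:=(1+2\beta)/(1+\beta)$ and $p_2:=1+\beta$. Let $Y_t^\beta$ be the space of all $y\in L_1((0,t),W^1_1)$ for which the norm

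$$\|y\|_{L_{rp_0}((0,t),L_{p_0})}+\|\nabla y\|_{L_{rp_1}((0,t),L_{p_1})}+\|y\|_{L_{rp_2}((0,t),L_{p_2}(\Gamma_1))}$$

is finite. We abbreviate $Y_t:=Y^\alpha_t$ and $Y:=Y_T$.

**Lemma 2.1.** *Let $0\le\beta<1/d$. Then $S:X\to Y_T^\beta$ is bounded and maps $w^*$-convergent sequences to norm convergent ones. In particular, it is compact.*

*Proof.* By (2.4), the $L_p$-norms of $G(\cdot,x',t)$, of its gradient and of its trace are at most $Ct^{-\kappa}$, where, respectively,

$$\kappa=\frac n{2p'},\qquad\kappa=\frac12+\frac n{2p'},\qquad\kappa=\frac12+\frac{n-1}{2p'}.$$

By Young's inequality, convolution with $t^{-\kappa}$ maps $L_r(J)$, or $\mathcal M(J)$ if $r=1$, into $L_{rp}(J)$ provided $\kappa<1-1/(rp')$. For $p=p_0,p_1,p_2$, respectively, this condition is $\beta<1/d$. Boundedness follows by Minkowski's inequality.

The map $(x',s)\mapsto G(\cdot,x',\cdot-s)1_{(s,T]}$ is continuous from $\bar\Omega\times J$ into $L_1(J,W^1_1)$ and vanishes on $\Gamma_0\times J$. It is therefore a uniform limit of finite sums $\sum\chi_iv_i$ with $\chi_i\in C_0(\tilde\Omega\times J)$ and $v_i\in L_1(J,W_1^1)$. Hence $w^*$-convergence $\mu_j\to\mu$ implies $S\mu_j\to S\mu$ in $L_1(J,W^1_1)$. Interpolation with the bound in $Y_T^{\beta'}$, where $\beta<\beta'<1/d$, completes the proof. □

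The initial value can be generated by a source acting on $[-1,0]$. If $r=1$, take $\mu^0:=y^0\otimes\delta_0$. If $r>1$, take

$$\mu^0:=(\partial_t+\mathcal A)\big((1+t)e^{-|t|A}y^0\big),\qquad-1<t<0.$$

This function lies in $L_r((-1,0),L_p)$, because $\|Ae^{-tA}y^0\|_p\le Ct^{s/2-1}$ by [4, (2.6)]. With $S$ started at time $-1$, we have in both cases

$$e^{-tA}y^0=(S\mu^0)(t),\qquad t>0.\tag{2.6}$$

Let $\mathcal N(y)$ be the measure whose density with respect to $dm\,dt$ is $f(\cdot,\cdot,y,\nabla y)$ in $\Omega$ and $g(\cdot,\cdot,y)$ on $\Gamma_1$. By (2.2) and Hölder's inequality, $\mathcal N:Y_t\to X_t$ is Lipschitz continuous on bounded sets. A **solution** of (1.1) on $[0,t]$ is a function $y\in Y_t$ with

$$y=e^{-(\cdot)A}y^0+S\big(u+\mathcal N(y)\big).\tag{2.7}$$

This is the variation-of-constants form of the weak formulation used in [4]. Formula (2.7) defines $y(s)\in L_1$ for every $s\in(0,t]$. A solution belonging to $Y$ is called **global**.

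The following is the local theory of [2] in the present spaces.

**Proposition 2.2.** *For each $u\in X$ there is a unique maximal solution $y(u)$, with existence time $t^+(u)\in(0,T]$. Either it is global, or $\|y(u)\|_{Y_t}\to\infty$ as $t\to t^+(u)$. If $y(u)\in Y_t$ and $u_j\to u$ in $(X,w^*)$, then $y(u_j)\in Y_t$ for large $j$, and $y(u_j)\to y(u)$ in $Y_t$.*

*Proof.* Use Lemma 2.1 with some $\beta>\alpha$, and Hölder's inequality. It follows that the $Y$-norm of $S\mu$ over any time interval of length $\tau$ is at most $C\tau^\kappa\|\mu\|_X$, for some $\kappa>0$. The same is true of the $Y^0_T$-norm.

Since $\mathcal N$ is local in time, the contraction principle continues a solution on $[0,s]$, $s\ge0$, uniquely to $[0,(s+\tau)\wedge T]$. Here $\tau$ depends only on bounds for $\|u\|_X$ and $\|y\|_{Y_s}$. The continuation depends Lipschitz continuously on $Su\in Y$ and on $y\in Y_s$. This gives the first two assertions. The last one follows in finitely many steps, since $Su_j\to Su$ in $Y$. □

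## 3. A priori estimates

We assume that $f$ and $g$ have an autonomous principal part. By this we mean a Carathéodory function $\phi:\tilde\Omega\times\mathbb R\to\mathbb R$, of class $C^1$ in $\xi$, with

$$\phi(x,0)=0,\qquad|\partial_\xi\phi(x,\xi)|\le\begin{cases}c_0(1+|\xi|)^{2\alpha},&x\in\Omega,\\ c_0(1+|\xi|)^{\alpha},&x\in\Gamma_1,\end{cases}\tag{3.1}$$

such that, for some $\varphi_0\in L_r(J,L_1(\tilde\Omega,m))$,

$$\begin{aligned}|f(x,t,\xi,\eta)-\phi(x,\xi)|&\le\varphi_0(x,t)+c_0(|\xi|+|\eta|),&&x\in\Omega,\\ |g(x,t,\xi)-\phi(x,\xi)|&\le\varphi_0(x,t),&&x\in\Gamma_1.\end{aligned}\tag{3.2}$$

Put $F(x,\xi):=\int_0^\xi\phi(x,s)\,ds$. We suppose that there are $\theta>2$ and a Carathéodory function $\Psi\ge0$, bounded on bounded sets, such that

$$(\xi-\zeta)\phi(x,\xi)\ge\theta F(x,\xi)+\Psi(x,\xi)-c_0\big(\Psi(x,\zeta)+1+\xi^2+\zeta^2\big)\tag{3.3}$$

for $x\in\tilde\Omega$ and $\xi,\zeta\in\mathbb R$. For $\zeta=0$ this is a condition of Ambrosetti–Rabinowitz type [5]. It is verified for the usual superlinear nonlinearities in Example 5.1.

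**Theorem 3.1.** *Assume (2.1)–(2.3) and (3.1)–(3.3). Let $R>0$ and $q>n\alpha$. There are constants $C,k>0$ such that the following holds whenever $\|u\|_X\le R$.*

(i) *$\|y(u)\|_{Y_t}\le C(t^+(u)-t)^{-k}$ for $0<t<t^+(u)$.*

(ii) *If $y(u)$ is global and $\int_\Omega|y(u)(T)|^q\,dx\le R$, then $\|y(u)\|_Y\le C$.*

The exponent $q$ may be smaller than $1$. The proof occupies the rest of this section.

### Solutions of finite energy

Let $V:=\{v\in W^1_2:\ v=0\text{ on }\Gamma_0\}$ and $a(v,\tilde v):=\int_\Omega\boldsymbol a\nabla v\cdot\nabla\tilde v\,dx$. We shall use the trace inequality

$$\|v\|_{L_2(\Gamma)}^2\le\varepsilon a(v,v)+C\varepsilon^{-1}\|v\|_2^2,\qquad0<\varepsilon\le1.\tag{3.4}$$

For $v\in V\cap L_\infty$ we set, suppressing the variable $x$,

$$E(v):=\tfrac12a(v,v)-\int F(v)\,dm,\qquad\Phi(v):=\|v\|_{W^1_2}^2+\int\Psi(v)\,dm.$$

**Lemma 3.2.** *Let $0<t_1\le t_2\le T$ and $H\ge1$. Let $w\in W^1_2((0,t_2),L_2)$ be bounded in $V\cap L_\infty$ on $[0,t_2]$, with $w(0)=0$. Suppose that $E(w)$ is absolutely continuous and that, for almost every $t$,*

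$$\begin{gathered}(\dot w,v)+a(w,v)=\int\phi(w)v\,dm+(h,v)\quad\text{for all }v\in V,\\ \frac{\mathrm d}{\mathrm dt}E(w)=(h-\dot w,\dot w),\end{gathered}\tag{3.5}$$

*where $|h|\le|h_0|+c_0(|w|+|\nabla w|)$ and $\int_0^{t_2}\|h_0\|_2^2\,dt\le H$. With a suitable $k_1>0$ put*

$$B:=\begin{cases}H(t_2-t_1)^{-k_1}&\text{if }t_1<t_2,\\ H+\|w(t_2)\|_2^2+\big(0\vee(-E(w(t_2)))\big)&\text{if }t_1=t_2.\end{cases}$$

*Then, given $\delta>0$, every interval $I\subset[0,t_1]$ of positive length contains a point $s$ with*

$$\|w(s)\|_{W^1_2}^2\le C_\delta B|I|^{-\delta}.$$

*The constants $k_1$ and $C_\delta$ are independent of $w,h,h_0,H,t_1,t_2$ and $I$.*

*Proof.* Put

$$\psi:=\|w\|_2^2,\qquad\rho:=1+\|h_0\|_2^2,\qquad D(t):=\int_0^t\|\dot w\|_2^2\,ds,\qquad P(t):=H+\int_0^t\psi\,ds.$$

Then $\int_0^{t_2}\rho\,dt\le CH$ and $\|h\|_2^2\le C(\rho+\Phi(w))$.

*Step 1: two differential inequalities.* Let $v\in V\cap L_\infty$. Testing (3.5) with $w-v$ and using (3.3), we find

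$$\begin{aligned}(\dot w-h,w-v)\ge{}&\Big(\frac\theta2-1\Big)a(w,w)+a(w,v)-\theta E(w)+\int\Psi(w)\,dm\\&-c_0\int\big(\Psi(v)+1+w^2+v^2\big)\,dm.\end{aligned}$$

By Young's inequality and (3.4), there is $c_1>0$ with

$$c_1\Phi(w)\le\theta E(w)+(\dot w-h,w-v)+C\big(\Phi(v)+1+\psi\big).\tag{3.6}$$

The exceptional set of times does not depend on $v$. Taking $v=0$ and absorbing $(h,w)$ gives

$$\tfrac12c_1\Phi(w)\le\theta E(w)+(\dot w,w)+C(\rho+\psi).\tag{3.7}$$

Fix $\varepsilon>0$ with $\theta_1:=(1-2\varepsilon)\theta>2$. By (3.5) and (3.7),

$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}E(w)&\le-(1-\varepsilon)\|\dot w\|_2^2+C\big(\rho+\Phi(w)\big)\\&\le-(1-2\varepsilon)\|\dot w\|_2^2+C_1E(w)+C(\rho+\psi),\end{aligned}$$

where $C_1>0$. We multiply by $e^{-C_1t}$ and integrate. Since $E(0)=0$ and $1\le e^{C_1(t-s)}\le C$ for $s\le t$, this yields

$$E(w)\le-(1-2\varepsilon)D+CP.\tag{3.8}$$

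Insert (3.8) in (3.7). For a suitable $C_2$, the function $\tilde\psi(t):=\psi(t)+C_2\int_0^t\rho\,ds$ satisfies

$$\tilde\psi'\ge c_1\Phi(w)+2\theta_1D-C_2(\psi+P).\tag{3.9}$$

*Step 2: the concavity argument.* We claim that

$$\sup_{[0,t_1]}(P+\tilde\psi)+D(t_1)+\int_0^{t_1}\Phi(w)\,dt\le CB.\tag{3.10}$$

From $\psi(t)=2\int_0^t(w,\dot w)\,ds$ we get $\psi^2\le4PD$. The quotient $\gamma:=\tilde\psi/P$ satisfies $0\le\gamma-\psi/P\le C$. Hence (3.9) and $\theta_1>2$ give

$$\gamma'\ge\frac{\theta_1}2\Big(\frac\psi P\Big)^2-C_2\Big(\frac\psi P+1\Big)-\gamma\frac\psi P\ge2c_2\gamma^2-C$$

with $c_2>0$. Thus there is $\gamma_*>0$ such that $\gamma(t)>\gamma_*$ implies $\gamma'\ge c_2\gamma^2$ almost everywhere on $[t,t_2]$.

Suppose first that $\sigma:=t_2-t_1>0$. As $\gamma$ is finite on $[0,t_2]$, we obtain $\gamma(t)\le C/(t_2-t)$. Since $P'\le\gamma P$ and $P(0)=H$, it follows that

$$P+\tilde\psi\le CH\sigma^{-k_0}\quad\text{on }[0,t_1+\sigma/2]$$

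for some $k_0>0$. Integrating (3.9) over this interval and using the monotonicity of $D$, we get $\int_0^{t_1}\Phi(w)\,dt+\sigma D(t_1)\le CH\sigma^{-k_0}$. This proves (3.10) with $k_1:=k_0+1$.

Suppose next that $t_1=t_2$. If $\gamma(t)>\gamma_*$, then $\tilde\psi=\gamma P$ increases on $[t,t_2]$. Therefore

$$P'\le\tilde\psi\le\gamma_*P+\tilde\psi(t_2)\quad\text{on }[0,t_2],$$

and Gronwall's lemma gives $P+\tilde\psi\le CB$. Now (3.8) at $t_2$ shows that $D(t_2)\le CB$. Integration of (3.9) completes the proof of (3.10).

In both cases we also obtain $1+\psi+E(w)\le CB$ on $[0,t_1]$, and $\int_0^{t_1}\|\dot w-h\|_2^2\,dt\le CB$.

*Step 3: a chain of intervals.* Let $L>1$, and let $l\ge1$ be the least integer with $L^l|I|\ge t_1$. Choose intervals

$$[0,t_1]=I_0\supset I_1\supset\dots\supset I_l=I,\qquad|I_{j-1}|\le L|I_j|.$$

Put $s_0:=0$. For $1\le j\le l$ choose $s_j\in I_j$ at which (3.6) holds and $\|(\dot w-h)(s_j)\|_2^2\le CB/|I_j|$. Since $s_j$ and $s_{j-1}$ lie in $I_{j-1}$,

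$$\|w(s_j)-w(s_{j-1})\|_2^2\le|I_{j-1}|D(t_1)\le CBL|I_j|.$$

Thus (3.6), at time $s_j$ and with $v=w(s_{j-1})$, gives

$$\Phi(w(s_j))\le C_3\Phi(w(s_{j-1}))+C_3L^{1/2}B,$$

where $C_3\ge2$ is independent of $L$. We now take $L:=C_3^{1/\delta}$. Since $\Phi(0)\le CB$, iteration yields $\Phi(w(s_l))\le C_\delta C_3^{\,l-1}B$. Finally, $C_3^{\,l-1}=L^{(l-1)\delta}\le(T/|I|)^\delta$. □

### Splitting the state

From now on we assume $y^0=0$. This is no restriction. By (2.6) we may pass to the interval $[-1,T]$, replace $f$ and $g$ by $\phi$ for $t<0$, and add to the control the fixed term $\mu^0-\phi(S\mu^0)1_{[-1,0]}$. Since $n\alpha<n/d\le2$, we may also assume $q\le2$, after enlarging $R$. Fix $\beta$ such that

$$\beta>\alpha,\qquad\epsilon:=(1-d\beta)\wedge(q-n\beta)>0,$$

and fix $\beta'\in(\beta,1/d)$.

Let $[\,\cdot\,]_{\Omega,t}$ and $[\,\cdot\,]_{\Gamma,t}$ denote the norms of $L_r((0,t),L_1)$ and $L_r((0,t),L_1(\Gamma_1))$. For a solution $y\in Y_t$ and $M\ge1$ we put

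$$\begin{aligned}\Lambda(M,t):={}&\big[|y|^{1+2\beta}1_{\{|y|>M\}}\big]_{\Omega,t}+\big[|y|^{1+\beta}1_{\{|y|>M\}}\big]_{\Gamma,t}\\&+\big[|\nabla y|1_{\{|\nabla y|>M^{1+\alpha+\beta}\}}\big]_{\Omega,t}.\end{aligned}$$

By (2.7) and Lemma 2.1 we have $y\in Y^\beta_t$. Hence $\Lambda(M,t)\to0$ as $M\to\infty$.

**Lemma 3.3.** *There are $C_*,k_2>0$ with the following property. Let $\|u\|_X\le R$ and $y=y(u)\in Y_{t_2}$. Suppose that either*

(a) *$0<t_1<t_2$ and $\sigma:=t_2-t_1$, or*

(b) *$t_1=t_2=T$, $\int_\Omega|y(T)|^q\,dx\le R$ and $\sigma:=1$.*

*If $M\ge C_*\sigma^{-k_2}$ and $\Lambda(M,t_2)\le1$, then $\Lambda(M/2,t_1)\le1$.*

*Proof.* All constants below are independent of $u,M,t_1,t_2$. By increasing $C_*$ we may take $M$ as large as we wish. Unless another interval is indicated, norms refer to $[0,t_2]$. Put

$$K:=M^{2\beta},\qquad\tau:=1/K,\qquad N:=M^{1+\alpha+\beta},\qquad H:=M^{2-\epsilon}K^{1-n/2}.$$

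Since $\epsilon\le1-d\beta$, we have $H\ge M$.

*Step 1: the decomposition.* Let $\chi$ equal $1$ on $[0,\tau]$, vanish on $[2\tau,\infty)$, and be affine in between. Define $S_0$ and $S_1$ as in (2.5), with the kernels $\chi(t)G$ and $-\chi'(t)G$, respectively. We regard $S_1\omega$ as an interior source. The semigroup law gives

$$S=S_0+SS_1.\tag{3.11}$$

If $\|\omega\|_{X_{t_2}}\le1$, then (2.4) and Young's inequality show, as in Lemma 2.1, that

$$\begin{gathered}\|S_0\omega\|_{Y^{\beta'}_{t_2}}+K[S_0\omega]_\Omega+K^{1/2}\big([\nabla S_0\omega]_\Omega+[S_0\omega]_\Gamma\big)\le C,\\ \sup_t\|(S_0\omega)(t)\|_1\le C\tau^{1-1/r}=CK^{(d-n)/2},\\ \sup_t\|(S_1\omega)(t)\|_\infty\le C\tau^{-n/2-1/r}=CK^{1+d/2},\\ \int_0^{t_2}\|S_1\omega\|_2^2\,dt\le C\tau^{1-n/2-2/r}=CK^{1-n/2+d}.\end{gathered}\tag{3.12}$$

For the last line we used that the kernel $\tau^{-1-n/4}1_{(\tau,2\tau)}$ maps $L_r$ into $L_2$ with norm at most $\tau^{1/2-n/4-1/r}$. This is where $r\le2$ is needed.

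By (3.2) there is a measurable function $b$ with $|b|\le c_0$ and

$$\big|f(\cdot,\cdot,y,\nabla y)-\phi(y)-b\,(|y|+|\nabla y|)\big|\le\varphi_0\quad\text{in }\Omega\times(0,t_2).$$

Set $\hat\phi(x,\xi):=\phi\big(x,(-2M)\vee(\xi\wedge2M)\big)$ and

$$\hat{\mathcal N}(v):=\hat\phi(v)\,dm\,dt+b\,\big(|v|\wedge M+|\nabla v|\wedge N\big)\,dx\,dt.$$

Conditions (3.1), (3.2) and $\Lambda(M,t_2)\le1$ imply $\|\mathcal N(y)-\hat{\mathcal N}(y)\|_{X_{t_2}}\le C$. By (3.1) and (3.12), the map

$$\omega\mapsto u+\mathcal N(y)-\hat{\mathcal N}(y-S_0\omega)$$

has Lipschitz constant at most $C(M^{2\alpha}K^{-1}+M^\alpha K^{-1/2})\le1/2$ on $X_{t_2}$. It therefore has a fixed point $\omega$, and $\|\omega\|_{X_{t_2}}\le C$. Put

$$z:=S_0\omega,\qquad h_0:=S_1\omega,\qquad w:=y-z.$$

Then $z$ and $h_0$ obey the bounds (3.12). Moreover $y=S(\omega+\hat{\mathcal N}(w))$, so (3.11) gives

$$w=S\big(\hat{\mathcal N}(w)+h_0\big).\tag{3.13}$$

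*Step 2: pointwise bounds.* The interior source in (3.13) is bounded by $C(N+KM^{d\beta})$, and the boundary source by $CM^{1+\alpha}$. Hence $w$ is continuous and $w(0)=0$. By (2.4), for $0\le t-s\le2\tau$,

$$\|w(t)-e^{-(t-s)A}w(s)\|_\infty\le C\big(M^{1+\alpha-\beta}+M^{d\beta}\big)\le M/8.\tag{3.14}$$

In particular, $|w|\le M/8$ for $t\le2\tau$.

Let $t>2\tau$. We have $|w|\le M+\tilde z$, where $\tilde z:=|y|1_{\{|y|>M\}}+|z|$ satisfies $[\tilde z]_\Omega\le C\tau$. So there is $s\in(t-2\tau,t-\tau)$ with $\|\tilde z(s)\|_1\le C\tau^{1-1/r}$. For this $s$,

$$\|e^{-(t-s)A}w(s)\|_\infty\le M+C\tau^{1-1/r-n/2}=M+CM^{d\beta}.$$

Together with (3.14) this proves

$$|w|\le2M\quad\text{on }\bar\Omega\times[0,t_2].\tag{3.15}$$

Next we differentiate the variation-of-constants formula for $w$ on $[0\vee(t-\tau),t]$ with respect to $x$. By (2.4), the initial value and the interior source contribute at most $CK^{1/2}M$. The integral of $|\nabla_xG(x,\cdot,s)|$ over $\Gamma$ is at most $Cs^{-1}e^{-c\operatorname{dist}(x,\Gamma)^2/s}$. Consequently

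$$|\nabla w(x,t)|\le CM^{1+\beta}\big(1+|\log\operatorname{dist}(x,\Gamma)|\big).\tag{3.16}$$

*Step 3: $w$ has finite energy.* Let $\hat F$ be the primitive of $\hat\phi$ vanishing at $\xi=0$, and let $\ell(x)$ be the Lipschitz constant of $\hat\phi(x,\cdot)$. By (3.1) and (3.4),

$$\int\ell v^2\,dm\le\tfrac12a(v,v)+CM^{2\alpha}\|v\|_2^2\le\tfrac12\big(a(v,v)+K\|v\|_2^2\big),\qquad v\in V.$$

Hence the functional

$$\mathcal E(v):=\tfrac12a(v,v)+\tfrac12K\|v\|_2^2-\int\hat F(v)\,dm$$

is nonnegative, convex, coercive and of class $C^1$ on $V$. Extended by $+\infty$, it is lower semicontinuous on $L_2$.

The function $h:=h_0+b\,(|w|\wedge M+|\nabla w|\wedge N)$ is bounded. By [7, Théorème 3.6], the problem

$$\dot v+\partial\mathcal E(v)\ni h+Kw,\qquad v(0)=0,$$

has a solution $v\in W^1_2((0,t_2),L_2)$, for which $\mathcal E(v)$ is absolutely continuous on $[0,t_2]$ with derivative $(h+Kw-\dot v,\dot v)$. Comparing with (3.13), we find

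$$v-w=S\big((\hat\phi(v)-\hat\phi(w))\,dm\,dt+K(w-v)\,dx\,dt\big).$$

The uniqueness argument of Proposition 2.2, carried out in $Y^0_{t_2}$, gives $v=w$. In view of (3.15), $w$ therefore satisfies (3.5), is bounded in $V$, and

$$E(w)\ge-\tfrac12K\|w\|_2^2.\tag{3.17}$$

By (3.12), $\int_0^{t_2}\|h_0\|_2^2\,dt\le CK^{1-n/2}M^{2d\beta}\le CH$. Thus Lemma 3.2 applies, with $CH$ in place of $H$.

*Step 4: improving the bound for $w$.* We claim that $B\le CH\sigma^{-k_1}$. In case (a) this holds by definition. In case (b), (3.15) and $w=y-z$ give

$$w(T)^2\le CM^{2-q}|y(T)|^q+CM|z(T)|.$$

So, by (3.12),

$$K\|w(T)\|_2^2\le CK^{1-n/2}\big(M^{2-q+n\beta}+M^{1+d\beta}\big)\le CH,$$

and the claim follows from (3.17).

Take $\delta:=\epsilon/8$ and define $p\in(2,\infty)$ by $n/p=n/2-1+\delta$. Then $W^1_2\hookrightarrow L_p$. For $2\tau<t\le t_1$, Lemma 3.2 provides $s\in[t-2\tau,t-\tau]$ with $\|w(s)\|_p^2\le CH\sigma^{-k_1}K^\delta$. Since $\beta<1$,

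$$\|e^{-(t-s)A}w(s)\|_\infty^2\le CK^{n/p+\delta}H\sigma^{-k_1}=CM^{2-\epsilon}K^{2\delta}\sigma^{-k_1}\le CM^{2-\epsilon/2}\sigma^{-k_1}.$$

If $k_2:=2k_1/\epsilon$ and $C_*$ is large, the right-hand side is at most $(M/8)^2$. With (3.14) we conclude that

$$|w|\le M/4\quad\text{on }\bar\Omega\times[0,t_1].$$

*Step 5: return to $y$.* For $t\le t_1$, the inequality $|y|>M/2$ now implies $|z|\ge|y|/2>M/4$. Since $z$ is bounded in $Y_{t_2}^{\beta'}$, the first two terms of $\Lambda(M/2,t_1)$ are at most $CM^{\beta-\beta'}$.

For the third term, note that $(M/2)^{1+\alpha+\beta}\ge N/8$ and

$$|\nabla y|1_{\{|\nabla y|>N/8\}}\le2|\nabla z|+2|\nabla w|1_{\{|\nabla w|>N/16\}}\le2|\nabla z|+C_jN^{1-j}|\nabla w|^j$$

for every $j\ge1$. By (3.12) and (3.16), this term is at most $CK^{-1/2}+C_jNM^{-\alpha j}$. Fix $j>3/\alpha$. Then all these bounds tend to zero as $M\to\infty$, and the lemma follows. □

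*Proof of Theorem 3.1.* We may take $C_*\ge(1\vee T)^{k_2}$. If $M\ge1$ and $\Lambda(M,t)\le1$, then (3.1) and (3.2) give $\|\mathcal N(y)\|_{X_t}\le CM^{1+2\beta}$. Hence

$$\|y\|_{Y_t}\le CM^{1+2\beta}.\tag{3.18}$$

(i) Let $t<t_2<t^+(u)$. Put

$$s_j:=t_2-2^{-j/k_2}(t_2-t),\qquad M_j:=C_*(s_{j+1}-s_j)^{-k_2}.$$

Then $M_j=2^jM_0$ and $M_0=C(t_2-t)^{-k_2}$. For large $j$ we have $\Lambda(M_j,s_j)\le\Lambda(M_j,t_2)\le1$. By Lemma 3.3(a), $\Lambda(M_{j+1},s_{j+1})\le1$ implies $\Lambda(M_j,s_j)\le1$. Downward induction gives $\Lambda(M_0,t)\le1$. Now use (3.18) and let $t_2\to t^+(u)$.

(ii) For large $j$ we have $\Lambda(2^jC_*,T)\le1$. Repeated use of Lemma 3.3(b) gives $\Lambda(C_*,T)\le1$, and (3.18) applies. □

## 4. Abstract existence result

If $r=1$, a control may charge the time $T$. For a global solution we therefore define the **final state** by

$$y_T(u):=y(u)(T)+u(\,\cdot\times\{T\})\in\mathcal M(\tilde\Omega).$$

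The second term vanishes if $r>1$.

Let $\mathbb U_{\rm ad}\subset X$ carry the $w^*$-topology or any stronger one, such as the norm topology. We assume that

$$\mathbb U_{\rm ad}\text{ is sequentially compact and }\mathbb U^G_{\rm ad}\ne\emptyset,\tag{4.1}$$

and that

$$\mathbb J:Y\times(\mathcal M(\tilde\Omega),w^*)\times\mathbb U_{\rm ad}\to(-\infty,\infty]\ \text{ is sequentially lower semicontinuous.}\tag{4.2}$$

In place of coercivity in $Y$ we require that, for some $q>n\alpha$ and every $c\in\mathbb R$,

$$\int_\Omega|y(u)(T)|^q\,dx\ \text{ is bounded on }\ \big\{u\in\mathbb U^G_{\rm ad}:\ \mathbb J(y(u),y_T(u),u)\le c\big\}.\tag{4.3}$$

**Theorem 4.1.** *Assume (2.1)–(2.3), (3.1)–(3.3) and (4.1)–(4.3). Then there is an optimal control for problem (1.2) with state equation (1.1).*

*Proof.* If the infimum is $+\infty$, every element of $\mathbb U^G_{\rm ad}$ is optimal. Otherwise take a minimizing sequence $(u_j)$ with costs bounded above. By (4.1) we may suppose that $u_j\to u$ in $\mathbb U_{\rm ad}$. In particular, $(u_j)$ is bounded in $X$.

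By (4.3) and Theorem 3.1(ii), the states $y_j:=y(u_j)$ are bounded in $Y$. Hence $(\mathcal N(y_j))$ is bounded in $X$. By (2.7) and Lemma 2.1, a subsequence of $(y_j)$ converges in $Y$ to some $y$. Along it, $\mathcal N(y_j)\to\mathcal N(y)$ in $X$. Thus $y$ satisfies (2.7), so that $u\in\mathbb U^G_{\rm ad}$ and $y=y(u)$.

For $v\in C_0(\tilde\Omega)$, the symmetry of $G$ gives

$$\langle y_T(u_j),v\rangle=\int e^{-TA}v\,dy^0+\int_{\tilde\Omega\times J}e^{-(T-s)A}v\ d\big(u_j+\mathcal N(y_j)\big).$$

The last integrand belongs to $C_0(\tilde\Omega\times J)$. Hence $y_T(u_j)\to y_T(u)$ in $(\mathcal M(\tilde\Omega),w^*)$, and $u$ is optimal by (4.2). □

**Remarks 4.2.** (i) If $r=1$, we may take $q=1$. As $\mathbb U_{\rm ad}$ is bounded, (4.3) then holds as soon as $\mathbb J$ is coercive with respect to $\|y_T\|_{\mathcal M(\tilde\Omega)}$.

(ii) Coercivity in $Y$ implies (4.3). Indeed, by (2.4) a bound for $u+\mathcal N(y)$ in $X$ bounds $y(T)$ in $L_1$ if $r=1$, and in $L_q$ for $1\le q<n/d$ if $r>1$.

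(iii) In the proof, $y_j-y$ is the image under $S$ of a bounded sequence. It therefore tends to zero in every Banach space $Z\hookrightarrow L_1(\Omega\times J)$ into which $S$ maps $X$ compactly. So (4.2) may be required with respect to such a norm instead, for example the state norm used in [4, Theorem 3.1].

## 5. Examples

### Superlinear sources in the domain and on the boundary

**Example 5.1.** For fixed $\theta$, condition (3.3) is preserved under sums, and it can be checked on $\Omega$ and $\Gamma_1$ separately. The following functions satisfy it.

(a) Any $\phi$ with $|\phi|\le C(1+|\xi|)$. Here $\Psi=0$.

(b) $\phi=\kappa(x)|\xi|^{\lambda-1}\xi$ with bounded measurable $\kappa$, provided either $\kappa\ge0$ and $\lambda+1>\theta$, or $\kappa\le0$ and $\lambda+1<\theta$. In both cases $\xi\phi-\theta F=2c|\kappa||\xi|^{\lambda+1}$ with $c>0$. Young's inequality gives (3.3) with $\Psi=c|\kappa||\xi|^{\lambda+1}$.

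(c) Any $\phi$ satisfying (3.1), the inequalities $\xi\phi\ge\theta_0F\ge0$ for some $\theta_0>\theta$, and the doubling condition

$$|\phi(x,\xi)|\le C|\phi(x,\zeta)|\quad\text{for }0<\xi/\zeta\le2.$$

To see this, put $2\varepsilon:=1-\theta/\theta_0$, so that $\xi\phi-\theta F\ge2\varepsilon\xi\phi$. Moreover,

$$\zeta\phi(\xi)\le\varepsilon\xi\phi(\xi)+C\zeta\phi(\zeta).$$

This is clear if $\xi\zeta\le0$ or $|\zeta|\le\varepsilon|\xi|$, and otherwise it follows by iterating the doubling condition. Thus $\Psi=\varepsilon\xi\phi$ will do. □

**Example 5.2.** Consider (1.1) with

$$f=\kappa_0(x)|y|^{\lambda_0-1}y+\boldsymbol b(x,t)\cdot\nabla y,\qquad g=\kappa_1(x)|y|^{\lambda_1-1}y,$$

where the coefficients are bounded and measurable, $\kappa_0,\kappa_1\ge0$, and

$$1<\lambda_0<1+2/d,\qquad1<\lambda_1<1+1/d.$$

Then (2.2) and (3.1)–(3.3) hold with $\alpha:=\frac12(\lambda_0-1)\vee(\lambda_1-1)$. Assume (2.3), and let $1\vee n\alpha<p<\infty$; the choice $p=2$ is always possible. For $\bar y\in L_p$ put

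$$\mathbb J:=\|y_T-\bar y\|_p^p+\|u\|_X,$$

with the value $+\infty$ if $y_T\notin L_p$. This functional satisfies (4.2). It satisfies (4.3) with $q=1$ if $r=1$, and with $q=p$ otherwise.

Hence an optimal control exists for every $w^*$-closed set $\mathbb U_{\rm ad}\subset X$ with $\mathbb U^G_{\rm ad}\ne\emptyset$: apply Theorem 4.1 to its intersection with a large closed ball. If $\mathbb U_{\rm ad}$ is bounded, the term $\|u\|_X$ may be dropped. In particular, moving point sources of either sign are admissible and, if $r=1$, so are impulses at free positions and times. □

### The threshold for $q$

**Example 5.3.** Theorem 4.1 is false for every $q\in(0,n\alpha)$. Consider (1.3) in a ball centered at the origin, with $\lambda=1+2\alpha$. Choose a nonnegative, radially nonincreasing $y^0\in C_c^\infty(\Omega)$ for which the uncontrolled classical solution $v$ blows up, and let $T$ be its blow-up time.

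By the estimate of Friedman and McLeod [13] (see [20, Theorem 24.1]), $v(x,t)\le C_\kappa|x|^{-\kappa}$ for every $\kappa>1/\alpha$. Therefore $\sup_{t<T}\int_\Omega v(t)^q\,dx<\infty$. On the other hand, since $\lambda>1\vee n\alpha$, the local theory in $L_\lambda$ gives

$$\|v(t)\|_\lambda\ge c(T-t)^{\frac n{2\lambda}-\frac1{\lambda-1}}$$

near $T$ (see [20, Section 16]). As $\alpha<1/d$, it follows that $v\notin L_{r\lambda}(J,L_\lambda)$. So $v$ is not global.

Let $\vartheta$ be smooth and nondecreasing, with $\vartheta=0$ on $[0,T/4]$ and $\vartheta=1$ on $[T/2,T]$. For $0\le s\le T/8$, the function $v(t-s\vartheta(t))$ is the state belonging to the control

$$u_s(t):=-s\vartheta'(t)\,(\partial_tv)(t-s\vartheta(t)).$$

The set $\mathbb U_{\rm ad}:=\{u_s:0\le s\le T/8\}$ is norm compact. The state is global exactly if $s>0$, and its final value is then $v(T-s)$. Hence $\mathbb J:=\|u\|_X$ satisfies (4.2), and the bound in (4.3) holds with the given $q$. The infimum over $\mathbb U^G_{\rm ad}$ is zero and is not attained.

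We do not decide the borderline case $q=n\alpha$. □

### Growth conditions alone do not suffice

**Example 5.4.** Let $r=1$, $T=2$, $\Gamma_0=\emptyset$, $g=0$, $y^0=0$ and $f=(1-t)|y|^{2\alpha}y$. Take the controls $s\,dx\otimes\delta_0$ with $0\le s\le s_*:=\alpha^{-1/(2\alpha)}$. The states are constant in space, and for $s>0$

$$y(t)^{-2\alpha}=s^{-2\alpha}-\alpha t(2-t).$$

They are global exactly if $s<s_*$, and then $y_T=s$. The cost $\|y_T-s_*\|_2$ has no minimizer, although (2.1)–(2.3) and (4.1)–(4.3) hold. □

## 6. Modifications and extensions

### Optimizing the existence time

In [4, (5.3)] one maximizes the time during which a norm of the state stays below a prescribed constant. Theorem 3.1(i) allows us to treat the existence time itself. For regular data, continuity of the blow-up time was deduced from a priori bounds in [18].

**Theorem 6.1.** *Assume (2.1)–(2.3) and (3.1)–(3.3). Then $t^+:(X,w^*)\to(0,T]$ is sequentially continuous. In particular, it attains its maximum and its minimum on every nonempty $w^*$-sequentially compact set of controls.*

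*Proof.* Let $u_j\to u$ in $(X,w^*)$. Proposition 2.2 gives $\liminf t^+(u_j)\ge t^+(u)$.

Let $0<t<\limsup t^+(u_j)$. By Theorem 3.1(i), a subsequence of $(y(u_j))$ is bounded in $Y_t$. As in the proof of Theorem 4.1, a further subsequence converges to a solution on $[0,t]$ with control $u$. Hence $t^+(u)\ge t$. □

### Dissipative nonlinearities depending on the gradient

The dissipative case of [4, Theorem 3.1] assumes that $f$ is independent of $\nabla y$. In [4, Remark 3.3] this is removed for controls with additional integrability in time. The classical $L_1$ argument of Brezis and Strauss [8] removes it for all measures. Conditions (3.1)–(3.3) are not needed here.

**Proposition 6.2.** *Assume (2.1)–(2.3) with $r=1$, and suppose that $\xi f(x,t,\xi,\eta)\le0$ and $\xi g(x,t,\xi)\le0$ for all arguments. Then every solution is global, and*

$$\|y(u)\|_Y\le C\big(\|u\|_X+\|y^0\|_{\mathcal M(\Omega)}\big).$$

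*Consequently, (1.2) is solvable if $\mathbb U_{\rm ad}$ is nonempty and sequentially compact and (4.2) holds.*

*Proof.* Let $t<t^+(u)$ and $\mu:=u+y^0\otimes\delta_0$. Let $\varphi$ be the density of $\mathcal N(y)$ on $\tilde\Omega\times(0,t)$, extended by zero. Then $\varphi y\le0$. By the continuity of $f$ and $g$ in $\xi$, we also have $\varphi=0$ where $y=0$.

Choose bounded functions $\varphi_j\to\varphi$ in $L_1(dm\,dt)$. Choose also measures $\mu_j$ with bounded densities such that $\|\mu_j\|_X\le\|\mu\|_X$ and $\mu_j\to\mu$ in $(X,w^*)$. Then $y_j:=S(\mu_j+\varphi_j)$ is a variational solution, and $y_j\to y$ in $Y_t$ by Lemma 2.1. Testing with $\operatorname{sgn}_\varepsilon(y_j)$, where $\operatorname{sgn}_\varepsilon(\xi):=(-1)\vee((\xi/\varepsilon)\wedge1)$, gives

$$-\int_0^t\!\!\int\varphi_j\operatorname{sgn}_\varepsilon(y_j)\,dm\,ds\le\|\mu\|_X.$$

Letting $j\to\infty$ and then $\varepsilon\to0$, we obtain $\|\mathcal N(y)\|_{X_t}\le\|\mu\|_X$. Lemma 2.1 and Proposition 2.2 now give global existence and the stated bound. This bound replaces Theorem 3.1(ii) in the proof of Theorem 4.1. □
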